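# An Optimal Coding Theorem for Corruption Robust Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study streaming active learning when an adversary decides, before each example arrives, whether to corrupt its label. Earlier guarantees in this model concern particular disagreement-based algorithms, and in general their error and label count both grow with the corruption. We show that *every* active learner for deterministic labels can be made robust. Suppose it requests $m$ labels and an adaptive adversary corrupts any fraction $\alpha<1/2$ of a sufficiently long stream. We reproduce its output exactly, with probability $1-\delta$, from $O(m\log(m/\delta)/(1-2\alpha)^2)$ labels. At constant confidence we determine the worst-case cost for every $\alpha$ up to a universal constant, and it equals the cost of independent random noise. The simulation is efficient and applies to arbitrary decision trees. The long stream cannot be avoided in general. We give a realizable class that is easy under evenly spread corruptions, but for which oblivious bursts multiply either the labels or the unlabeled samples by $\exp(\tilde\Omega(\sqrt{\alpha m}))$.

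## 1 Introduction

An active learner saves labels by letting earlier answers determine later questions. This also exposes it to attack. One wrong answer can direct all later questions to the wrong part of the example space, and correct answers to those questions need not reveal the mistake.

Chen, Du and Jamieson (2021) introduced a model for this problem. Examples arrive in an i.i.d. stream of length $n$, and an adversary may alter the label distribution at each time, at total cost $C_{\rm total}$. They showed that a modified RobustCAL survives evenly spread corruptions but can fail after an early burst. For general corruptions they designed CALruption, which reaches excess risk $\varepsilon+O(C_{\rm total}/n)$ with $\tilde O(C_{\rm total})$ additional labels.

These guarantees depend on the disagreement coefficient, which can be exponentially larger than the number of labels a problem requires. They also give no savings when bursts cover a constant fraction of the stream. We ask a more basic question: can an *arbitrary* way of saving labels be protected against corruptions, and at what price?

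**Our contributions:** Let $\alpha$ bound $C_{\rm total}/n$, and let $D(\alpha)=(1-2\alpha)\ln\frac{1-\alpha}{\alpha}$.

- As a benchmark, we record that under independent label flips, simulating a learner with $m$ labels can require $\Omega(m+m\log(m/\delta)/D(\alpha))$ labels (Section 3). Deterministic repetition and backtracking, the usual remedies for such noise, fail against an adversary already at $\alpha=1/m$ (Section 4).

- Our main result is an algorithm, AuditWalk, that meets the benchmark against an adaptive adversary. For every learner and every $\alpha<1/2$, it returns the uncorrupted output using
$$O\!\left(\frac{m\log m}{D(\alpha)}+\frac{m\log(2/\delta)}{(1-2\alpha)^2}\right)$$
labels. This is optimal for all $\alpha$ when $\delta$ is constant, and for all $\delta\le 1/8$ when $\alpha$ is bounded away from zero. Consequently, for fixed $\alpha$ and *every* class and marginal, the corrupted and uncorrupted label complexities agree up to one logarithmic factor, with no loss in accuracy (Section 5).

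- AuditWalk waits for examples to recur, so it uses extra unlabeled samples. We prove that any general reduction must do so. The proof gives a stretched-exponential separation between evenly spread corruptions and oblivious bursts (Section 6).

The reduction requires that the clean labels be deterministic or have bounded noise. Deterministic labels need not be realizable by the class. Unlike Chen et al., we do not cover arbitrary conditional label distributions in the stream.

**Related work:** The closest precedents concern independent noise. Feige et al. (1994) studied noisy decision trees, gave a backtracking walk for search, and showed that the logarithmic cost of repetition is sometimes necessary. The quantity $D(\alpha)$ appears in sharp bounds for that model (Gu and Xu, 2023). Kääriäinen (2006) used repeated queries to make noiseless active learners tolerate bounded noise, and Hanneke and Yang (2015) developed this approach further. Balcan and Feldman (2013) convert statistical active learners into learners for random and uncorrelated noise. None of these reductions allows an interval of entirely false labels.

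In search games with lies (Pelc, 2002), the adversary sees the question before deciding to spend its budget. Malicious membership queries (Angluin et al., 1997) instead have errors on a fixed set of points. Our adversary commits its budget before seeing the question, as in the bandit models of Lykouris et al. (2018) and Gupta et al. (2019). Liu et al. (2024) call this weak corruption. Balcan et al. (2022) study active learning from a poisoned pool, with a label bound that grows with the number of poisoned examples.

Our theorem is a query analogue of coding for interactive communication (Schulman, 1996; Braverman and Rao, 2011). The difference is that an annotator does not run an encoder. We borrow three ideas: the majority counter of Boyer and Moore (1991), the exponentially thinned counter of Morris (1978), and the decomposition along a tree by reach probabilities of Zinkevich et al. (2007). Like Gupta et al. and Chen et al., we never make a decision permanent.

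## 2 Preliminaries

**General protocol:** The example space $\mathcal X$ is countable and has marginal $\nu$. The learner knows the stream length $n$. At time $t$ it sees an independent $x_t\sim\nu$ and decides whether to request $y_t\sim{\rm Ber}(\eta_t^{x_t})$. At the end it outputs a classifier $h_{\rm out}$.

**Uncorrupted model:** An unknown labeling $f:\mathcal X\to\{0,1\}$ gives $\eta_t^x=f(x)$. We write $R(h)=\nu(h\ne f)$ and $R^*=\inf_{h\in\mathcal H}R(h)$. The goal is $R(h_{\rm out})\le R^*+\varepsilon$.

An *$(n_0,m)$-learner* is any randomized algorithm that takes $n_0$ unlabeled examples and adaptively requests at most $m\ge1$ of their labels. This includes streaming and pool-based learners. A learner whose label bound holds only with high probability can be truncated.

**Adversary model:** Before $x_t$ and the learner's coins for time $t$ are drawn, the adversary chooses $\eta_t:\mathcal X\to[0,1]$. It knows $f$ and the entire past, including earlier coins. Put
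$$c_t=\sup_x|\eta_t^x-f(x)|,\qquad C_{\rm total}=\sum_{t\le n}c_t .$$
The adversary is *$\alpha$-bounded* if $C_{\rm total}\le\alpha n$ always, *$\alpha$-benign* if every $c_t\le\alpha$, and *oblivious* if it fixes all $\eta_t$ in advance.

Bounded (Massart) noise of rate $\sigma$ around $f$ can be counted as corruption. Our upper bounds then apply with $\alpha+\sigma$ in place of $\alpha$.

**Decision trees:** Once its coins and unlabeled examples are fixed, a learner is a decision tree of depth at most $m$. More generally, we allow trees with arbitrary questions and answer alphabets. Each internal node has one true answer. The true answers determine the *true path* and the *true leaf*.

**Query protocol:** This protocol has a rate $\mu\in(0,1]$. At step $t$ the adversary chooses $c_t\in[0,1]$ from the past. The learner then selects at most one node, using fresh coins. Conditionally on the past and the selection,
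$$\mathbb P(\text{an answer arrives})\le\mu,\qquad \mathbb P(\text{the true answer arrives})\ge\mu(1-c_t). \tag{1}$$
False answers may depend on the selected node. We call the case $\mu=1$ the *relabeling protocol*. It describes a learner that can resubmit a question to an annotator. Small $\mu$ will model waiting in a stream.

## 3 Random Noise as a Benchmark

Flipping each label independently with probability $\alpha$ is an oblivious, $\alpha$-benign strategy. The following bound is of the kind proved by Feige et al. (1994). We include a proof to have all parameters explicit.

**Theorem 3.1 (Random noise).** *Let $m\ge3$, $\delta\le1/8$, $0<\alpha<1/2$ and $\varepsilon<1/m$. Let $\mathcal H$ contain all labelings of $m$ equally likely points. Suppose a learner succeeds with probability $1-\delta$ for every $f\in\mathcal H$ under independent flips of rate $\alpha$. Then for some $f$ its expected number of labels is at least*
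$$\max\left\{\frac m2,\ \frac{m\ln(m/(8\delta))}{8D(\alpha)}\right\}.$$
*This holds for every stream length, and also in the relabeling protocol.*

**Proof Sketch.** The posterior is a product, so most points need posterior log-odds of about $\ln(m/\delta)$. Each label contributes $D(\alpha)$ in expectation. Appendix A gives the details.

Without noise this problem takes $m$ labels. At $\alpha=1/2$ the adversary can set $\eta_t\equiv1/2$, so no larger range of $\alpha$ is possible.

## 4 Repeated Queries in the Corrupted Setting

Against independent noise, one repeats each question until one answer has a sufficient lead. An adversary defeats this by corrupting a single block of repetitions. Deterministic backtracking does not help.

**Proposition 4.1.** *In the relabeling protocol, no deterministic algorithm with $T$ steps identifies $m$ unknown bits against all oblivious adversaries with $\sum_tc_t\le T/m$.*

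*Proof.* Run the algorithm with all answers zero. Some bit $i$ is requested at most $T/m$ times. If bit $i$ is the only one equal to 1, corrupting exactly those steps produces the same run. ∎

Old answers must therefore be checked at unpredictable times. Checking all of them before each new question would cost order $m^2$ labels.

There is a second difficulty near $\alpha=1/2$. The adversary chooses the states in which to spend its budget. A clean step in the least favorable state must therefore repair almost as much as a corrupted step can damage in any state.

## 5 Main algorithm - AuditWalk

### 5.1 Algorithm

Each node stores a candidate answer and a count. A random walk follows the candidates and tends to halt where the count is small.

> **Algorithm 1: AuditWalk**
>
> **Input:** a decision tree of depth at most $m$, and $\lambda\in(0,1)$.
>
> **Initialize:** each internal node $v$ has count $z_v=0$ and an arbitrary candidate $a_v$.
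>
> **For** $t=1,2,\dots$:
>
> 1. *Walk.* Start at the root. At an internal node $v$, halt with probability $\lambda^{z_v}$, and otherwise move to the child given by $a_v$. Continue until halting or reaching a leaf.
> 2. *Select.* Toss a fair coin.
>    - On heads, select the halting node. If the walk reached a leaf, give that leaf a vote instead.
>    - On tails, draw $I$ uniformly from $\{1,\dots,m\}$ and select the $I$-th internal node visited, if there is one.
> 3. *Update.* Suppose the selected node $v$ receives an answer $y$. If $z_v=0$, set $a_v=y$ and $z_v=1$. Otherwise increase $z_v$ by one if $y=a_v$, and decrease it by one if $y\ne a_v$.

The tree need not be stored. A walk halts at any internal node with count zero, so each step visits at most one new node. A step thus takes $O(m)$ operations and at most one call to the simulated learner.

**Theorem 5.1 (Coding theorem).** *Run AuditWalk in the query protocol. Let $\delta\in(0,1)$, $\alpha\in(0,1/2)$ and $\gamma=1-2\alpha$.*

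*(a) Take $\lambda=4/(4+\gamma)$. With probability at least $1-\delta$, the candidates lead from the root to the true leaf after every step $T$ satisfying*
$$\sum_{t\le T}c_t\le\alpha T\qquad\text{and}\qquad \mu T\ge \frac{40\,m\ln(3m/\delta)}{\gamma^2}.$$

*(b) Suppose $\alpha\le1/100$ and take $\lambda=\sqrt\alpha$. Fix $T$ with*
$$\mu T\ge200\,m\left(\ln\frac2\delta+\frac{\ln m}{\ln(1/\alpha)}\right).$$
*If $\sum_{t\le T}c_t\le\alpha T$ always, then with probability at least $1-\delta$ the true leaf has a strict majority of the votes after step $T$.*

**Corollary 5.1.** *In the relabeling protocol, $T>40m\ln(3m/\delta)$ queries suffice to simulate any depth-$m$ tree with probability $1-\delta$, whenever the unknown total corruption is at most*
$$\frac T2-\sqrt{10\,mT\ln(3m/\delta)} .$$

This is part (a) with $\gamma^2=40m\ln(3m/\delta)/T$. Since $D(\alpha)\le3\gamma^2$ for $\gamma\le1/2$, Theorem 3.1 shows that the square-root term has the optimal order.

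We next state the result for streams. Let $p>0$ be any number with
$$\nu\big(\{x:\nu(x)<p\}\big)\le\frac{\delta}{4n_0}.$$
Such a number exists because $\mathcal X$ is countable. For finite $\mathcal X$ one may take $p=\delta/(4n_0|\mathcal X|)$.

**Theorem 5.2 (Every learner can be made robust).** *Let $\mathcal A$ be an $(n_0,m)$-learner, let $\delta\in(0,1)$ and $\alpha\in(0,1/2)$, and put $\zeta=\frac14\min\{\alpha,\frac12-\alpha\}$. There is a streaming learner that requests at most $2N$ labels, where*
$$N=O\!\left(\frac{m\log m}{D(\alpha)}+\frac{m\log(2/\delta)}{(1-2\alpha)^2}\right),$$
*and has the following guarantee. Suppose*
$$n\ \ge\ \frac{n_0+1}{\zeta}+\frac{12\ln(8n_0/\delta)}{p\,\zeta^3}+\frac{2N}{p}.$$
*For every $f$ and every $\alpha$-bounded adversary, with probability at least $1-\delta$ it returns the output of $\mathcal A$ on $x_1,\dots,x_{n_0}$ with their true labels. It does not need to know $\nu$ or $p$.*

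Fix any class, marginal, accuracy and family of allowed labelings. Let $\Lambda_\alpha(\delta)$ be the least label budget with which some learner, on some finite stream, succeeds with probability $1-\delta$ against every $\alpha$-bounded adversary. Applying Theorem 5.2 to an optimal uncorrupted learner gives the following.

**Corollary 5.2.** *For every such problem with $1\le\Lambda_0(\delta)<\infty$, and all $\alpha,\delta\in(0,1/2)$,*
$$\Lambda_0(2\delta)\ \le\ \Lambda_\alpha(2\delta)\ \le\ O\!\left(\frac{\Lambda_0(\delta)\log(\Lambda_0(\delta)/\delta)}{(1-2\alpha)^2}\right).$$

**Comparison with CALruption:** Fix $\alpha<1/2$ and take $\mathcal A$ to be RobustCAL (Hanneke, 2014). Theorem 5.2 gives excess risk $\varepsilon$ with $\tilde O\big(\theta^*((R^*/\varepsilon)^2+1)\log|\mathcal H|\big)$ labels, where $\theta^*$ is the disagreement coefficient. Neither the error nor the label count has a term in $C_{\rm total}$, and the adversary may be adaptive.

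We can equally use the splitting algorithm of Dasgupta (2005), or the agnostic learner of Hanneke (2025), whose leading term has no disagreement coefficient. CALruption remains preferable in two respects: it allows arbitrary stochastic labels, and it needs only $\tilde O(\varepsilon^{-2}\log|\mathcal H|)$ unlabeled samples.

**What else does the theorem cover?** In the relabeling protocol there is no waiting, so polynomial running time is preserved. The questions may be membership queries, multiclass labels, or comparisons (Kane et al., 2017). Theorem 5.1 also applies to any pool-based agnostic learner under an arbitrary distribution, provided the clean label of each pool item is drawn once and then stays fixed.

### 5.2 Proof sketch for Theorem 5.1

Let $v_1,v_2,\dots$ be the true path, and let $\pi_i$ be the probability that the walk reaches $v_i$. To prove that $v_j$ ends with the correct candidate, we use the identity
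$$\sum_{i<j}(\pi_i-\pi_{i+1})+\pi_j=1 .$$

We build a potential from the counts of $v_1,\dots,v_j$. An update at $v_i$ is weighted by the $i$-th term of this identity, divided by the probability of selecting $v_i$. A node that blocks the true path but is rarely checked thus receives a large weight.

With these weights, the expected gain from a true answer is *the same in every state*. The expected loss from a false answer is at most $1/\lambda$ times as large. The random audits keep all weights of order at most $m$, which gives concentration.

In part (a), the potential therefore reaches order $\gamma\mu T$. Each node above $v_j$ can hold only $O(\log(3m)/\gamma)$ of it, because its weight decays once it stops blocking the walk. The rest must belong to $v_j$, which forces its candidate to be correct. The full proof is in Appendix B, and the streaming implementation is in Appendix C.

## 6 Extra Unlabeled Samples in the Corrupted Setting

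Chen et al. asked whether robustness requires more unlabeled data than RobustCAL uses. For general learners, we show that it can require far more. This holds even if the original learner already tolerates their $1/8$-misspecification model.

**Theorem 6.1 (Short streams).** *Let $k$ be sufficiently large and $\alpha\in(0,1/2)$. Put $g=\lfloor\sqrt{\alpha k}/30\rfloor$ and $K=2^g$, and assume $K\ge k$. There are a finite class $\mathcal H$, a known marginal, an accuracy $\varepsilon$ and an integer $n_0$ for which the following hold in the realizable case.*

*(a) A streaming learner with $n_0$ examples and $O(k\log k)$ labels succeeds with probability at least $1-1/k$ against every $1/8$-benign adversary.*

*(b) For every streaming learner with at most $Kn_0$ examples and at most $K$ labels, some target and some oblivious $\alpha$-bounded adversary make its success probability at most $5/K$.*

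**Proof Sketch.** The learner must descend a tree of regions. A short list of mostly correct labeled examples from one region is the address of the next. Such a list tolerates evenly spread errors. On a short stream, however, its examples never recur, so the list cannot be checked. We place random bursts at all relevant time scales. Whatever pace the learner chooses, many of its lists are collected entirely inside bursts. The proof is in Appendix D.

**Remark 6.1.** For constant $\alpha$ and $\delta$, Theorem 5.2 learns this class with $O(k\log^2k)$ labels and $K^{O(1)}n_0$ examples. The necessary increase in stream length is therefore $K^{\Theta(1)}$.

**Remark 6.2.** The factor $K$ is superpolynomial already at $\alpha=(\log k)^3/k$. Conversely, for known $\nu$ and constant confidence, every streaming learner with $m$ labels can tolerate $\alpha=\Omega(1/m)$ at constant overhead (Appendix D.3). If labels and stream length may both grow only by a factor polynomial in $m$, the worst-case tolerable fraction is thus $\tilde\Theta(1/m)$. With a long stream it is $1/2$.

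## 7 Conclusion and future works

When questions can be repeated, adversarial timing costs the same number of labels as independent noise, in the worst case and up to a constant factor. When they cannot, the two models can be very far apart.

Several questions remain. We do not know the best constant in Theorem 5.1, or the optimal dependence on $\delta$ when $\alpha$ and $\delta$ both tend to zero. It is also open whether, on long streams, the two noise models are within a constant factor for each individual class and marginal. Corollary 5.2 leaves a logarithmic gap there.

## A Analysis for Random Noise: Proof of Theorem 3.1

Draw $f$ uniformly, and let $Q$ be the number of requested labels. For point $i$, put $\sigma_i=2f(i)-1$, and let $z_i$ be the number of ones minus the number of zeros received there. Put $\ell=\ln\frac{1-\alpha}{\alpha}$.

Given the learner's view, the $\sigma_i$ are independent with log-odds $\ell z_i$. Each request increases $\sum_i\sigma_iz_i$ by $1-2\alpha$ in conditional expectation. Hence
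$$D(\alpha)\,\mathbb EQ=\mathbb E\sum_i\ell\sigma_iz_i=\mathbb E\sum_i\ell|z_i|\tanh(\ell|z_i|/2). \tag{2}$$

Let $S=\sum_ie^{-\ell|z_i|}$. Success requires $h_{\rm out}=f$, which has conditional probability at most
$$\prod_i(1+e^{-\ell|z_i|})^{-1}\le\frac1{1+S}.$$
So $\mathbb E[S/(1+S)]\le\delta$. By Markov's inequality, with probability at least $1/2$ we have $S/(1+S)\le2\delta$, and therefore $S\le4\delta<1$.

On this event every $z_i$ is nonzero, so $Q\ge m$. This gives $\mathbb EQ\ge m/2$.

On the same event at least $m/2$ indices satisfy $e^{-\ell|z_i|}\le8\delta/m\le1/3$. Each of them contributes at least $\frac12\ln(m/(8\delta))$ to the last sum in (2), and all terms of that sum are nonnegative. Thus $D(\alpha)\,\mathbb EQ\ge\frac m8\ln(m/(8\delta))$. Some $f$ attains at least the average. ∎

## B Analysis for AuditWalk

### B.1 Notations

Let $v_1,\dots,v_k$ be the internal nodes of the true path, where $k\le m$. Let $v_{k+1}$ be the true leaf.

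The *signed count* $s_i$ is $z_{v_i}$ if the candidate at $v_i$ is true, and $-z_{v_i}$ otherwise. For any answer alphabet, a true answer increases $s_i$ by one, and a false answer changes it by $\pm1$.

For $s\in\mathbb Z$, define
$$r(s)=\min\{1,\lambda^s\},\qquad q(s)=\lambda^{|s|}+\frac1m,\qquad u(s)=\frac{r(s)}{q(s)},\qquad w(s)=\frac1{q(s)}.$$
Let $\pi_i$ be the probability, given the current state, that the walk visits $v_i$. From $v_i$ the walk continues to $v_{i+1}$ only if $s_i>0$, and then with probability $1-\lambda^{s_i}$. Therefore
$$\pi_1=1,\qquad \pi_i-\pi_{i+1}=\pi_ir(s_i),\qquad \mathbb P(v_i\text{ is selected})=\tfrac12\pi_iq(s_i). \tag{3}$$

Define increasing functions $U,W:\mathbb Z\to\mathbb R$ by
$$U(0)=W(0)=0,\qquad U(s+1)-U(s)=u(s),\qquad W(s+1)-W(s)=w(s).$$
Let $V$ be the number of votes of the true leaf. The potentials are
$$\Phi^j=\sum_{i<j}U(s_i)+W(s_j)\quad(j\le k),\qquad \Phi^{k+1}=\sum_{i\le k}U(s_i)+\mu V .$$
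They all start at zero. A subscript $t$ denotes the value after step $t$.

### B.2 Auxiliary lemmas

**Lemma B.1 (Weights).** *For every $s\in\mathbb Z$:*

1. $0<u(s)\le w(s)\le m$.
2. $u(s-1)\le u(s)/\lambda$ *and* $w(s-1)\le w(s)/\lambda$.
3. $U(s)\le U_{\max}:=\dfrac{\ln m}{\ln(1/\lambda)}+\dfrac2{1-\lambda}$.

*Proof.* The first claim follows from $0<r\le1$ and $q\ge1/m$.

We have $q(s)\le q(s-1)/\lambda$, which gives the second claim for $w$. It also gives the claim for $u$ when $s\le0$, since $u=w$ on nonpositive integers. For $s\ge1$, use $r(s-1)=r(s)/\lambda$ and $q(s-1)\ge q(s)$.

Finally, $u(s)\le\min\{1,m\lambda^s\}$ for $s\ge0$. Hence
$$\sum_{s\ge0}u(s)\le\left\lceil\frac{\ln m}{\ln(1/\lambda)}\right\rceil+\frac1{1-\lambda}\le U_{\max}. \qquad∎$$

**Lemma B.2 (Progress in every state).** *Fix $j\le k+1$ and $\kappa,\delta'\in(0,1)$. Put*
$$\psi(c)=(1-\kappa)(1-c)-\frac{1+\kappa}{\lambda}\,c .$$
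*With probability at least $1-\delta'$, for all $T$,*
$$\Phi^j_T>\frac\mu2\sum_{t\le T}\psi(c_t)-\frac m\kappa\ln\frac1{\delta'} .$$

*Proof.* Put $\theta=\kappa/m$. Condition on everything before the learner's coins at step $t$, including $c_t$. Let $\Delta=\Phi_t^j-\Phi_{t-1}^j$.

For $i<j$, set $\omega_i=u(s_i)$ and $\omega_i'=u(s_i-1)$. If $j\le k$, also set $\omega_j=w(s_j)$ and $\omega_j'=w(s_j-1)$. A true answer at $v_i$ gives $\Delta=\omega_i$, and a false answer gives $\Delta\ge-\omega_i'$. By (1) and (3),
$$\mathbb P(\text{true answer at }v_i)\ge\tfrac\mu2\pi_iq(s_i)(1-c_t),\qquad \mathbb P(\text{false answer at }v_i)\le\tfrac\mu2\pi_iq(s_i)\,c_t .$$

For $0\le x\le\kappa$ we have $e^{-x}-1\le-(1-\kappa)x$ and $e^x-1\le(1+\kappa)x$. Lemma B.1 gives $\theta\omega_i,\theta\omega_i'\le\kappa$ and $\omega_i'\le\omega_i/\lambda$. So answers at $v_i$ contribute at most
$$-\tfrac{\mu\theta}2\,\psi(c_t)\cdot\pi_iq(s_i)\omega_i$$
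to $\mathbb E[e^{-\theta\Delta}-1]$. By (3), the factor $\pi_iq(s_i)\omega_i$ equals $\pi_i-\pi_{i+1}$ for $i<j$, and equals $\pi_j$ for $i=j\le k$.

If $j=k+1$, the true leaf receives a vote with probability $\pi_j/2$, and then $\Delta=\mu$. Since $\theta\mu\le\kappa$, this event contributes at most
$$-\tfrac{\mu\theta}2(1-\kappa)\pi_j\le-\tfrac{\mu\theta}2\psi(c_t)\pi_j .$$

The events considered are disjoint, and $\Delta=0$ outside them. Summing their contributions,
$$\mathbb E[e^{-\theta\Delta}]\le1-\tfrac{\mu\theta}2\psi(c_t)\Big(\sum_{i<j}(\pi_i-\pi_{i+1})+\pi_j\Big)=1-\tfrac{\mu\theta}2\psi(c_t)\le e^{-\mu\theta\psi(c_t)/2}.$$
This holds for either sign of $\psi(c_t)$, because the bracket equals one exactly. Hence
$$\exp\Big(-\theta\Phi_T^j+\tfrac{\mu\theta}2\sum_{t\le T}\psi(c_t)\Big)$$
is a nonnegative supermartingale starting at 1. By Ville's maximal inequality, it ever reaches $1/\delta'$ with probability at most $\delta'$. ∎

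### B.3 Main proof for Theorem 5.1

The function $\psi$ is affine and decreasing. So $\sum_{t\le T}c_t\le\alpha T$ implies $\sum_{t\le T}\psi(c_t)\ge T\psi(\alpha)$.

**Part (a).** Take $\kappa=\gamma/4$, so that $1/\lambda=1+\kappa$. Then
$$\psi(\alpha)=\gamma-\kappa(1-\alpha)-(2\kappa+\kappa^2)\alpha=\gamma-\kappa(1+\alpha+\kappa\alpha)\ge\gamma/2 .$$
Since $\ln(1+\kappa)\ge\kappa/(1+\kappa)$,
$$U_{\max}\le\frac{1+\kappa}{\kappa}(\ln m+2)\le\frac5\gamma(\ln m+2).$$

Apply Lemma B.2 to each $j\le k$ with $\delta'=\delta/m$. With probability at least $1-\delta$, for every $j\le k$ and every $T$ as in the statement,
$$W(s_j)\ \ge\ \Phi_T^j-mU_{\max}\ >\ \frac{\gamma\mu T}4-\frac{4m}\gamma\ln\frac m\delta-\frac{5m}\gamma(\ln m+2)\ \ge\ 0 .$$
The last step uses $\gamma\mu T/4\ge\frac{10m}{\gamma}(\ln(m/\delta)+1)$. Since $W$ is increasing and $W(0)=0$, every $s_j$ is positive. All candidates on the true path are therefore true.

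**Part (b).** Take $\kappa=1/10$. Since $\alpha/\lambda=\lambda\le1/10$,
$$\psi(\alpha)\ge0.9\cdot0.99-0.11>0.78,\qquad U_{\max}\le\frac{2\ln m}{\ln(1/\alpha)}+3 .$$
Apply Lemma B.2 with $j=k+1$ and $\delta'=\delta/2$. With probability at least $1-\delta/2$,
$$\mu V>0.39\,\mu T-10m\ln\frac2\delta-\frac{2m\ln m}{\ln(1/\alpha)}-3m\ \ge\ 0.3\,\mu T .$$
The last step uses $0.09\,\mu T\ge18m\big(\ln(2/\delta)+\ln m/\ln(1/\alpha)\big)$ and $8\ln2>3$.

Votes are cast only on heads. By Hoeffding's inequality there are at most $0.6T$ heads, except with probability $e^{-T/50}\le\delta/2$. So $V>0.3T$ is a strict majority. ∎

## C Analysis for the Stream: Proof of Theorem 5.2

**Parameters.** Put $\alpha'=\alpha+2\zeta$. Then $\alpha'\le3\alpha/2$ and $1-2\alpha'\ge(1-2\alpha)/2$. We apply Theorem 5.1 with $\alpha'$ and confidence parameter $\delta/4$, using part (b) if $\alpha\le1/150$ and part (a) otherwise.

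Let $N$ be the lower bound on $\mu T$ required there. We have $D(\alpha)=\Theta(\ln(1/\alpha))$ in the first range and $D(\alpha)=\Theta((1-2\alpha)^2)$ in the second. So $N$ has the stated order.

**Unlabeled phase.** Request no labels in the first $\lfloor\zeta n\rfloor$ steps. The first $n_0$ examples form the pool. Together with the coins of $\mathcal A$, they define a decision tree whose questions are pool examples.

At least $12\ln(8n_0/\delta)/(p\zeta^2)$ examples of this phase remain. Let $\hat\nu$ be their empirical distribution, and put $\tilde\nu=\hat\nu/(1-\zeta/2)$.

Except with probability $\delta/4$, all pool examples have mass at least $p$. By the multiplicative Chernoff bound, except with a further probability $\delta/4$, they all satisfy $|\hat\nu(x)/\nu(x)-1|\le\zeta/2$. Condition on these two events. Then every pool example satisfies
$$1-\zeta\le\nu(x)/\tilde\nu(x)\le1 .$$

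**Labeled phase.** Let $T=n-\lfloor\zeta n\rfloor$ and $\mu=N/T$. Since $T\ge n/2$, we have $\mu\le p$.

At each remaining time, run one step of AuditWalk with fresh coins. If the selected node asks about $x$ and $x_t=x$, request the label with probability $\min\{1,\mu/\tilde\nu(x)\}$. As $\mu\le\nu(x)\le\tilde\nu(x)$, an answer arrives with probability between $(1-\zeta)\mu$ and $\mu$.

The adversary fixed $\eta_t$ before these draws. So the true answer arrives with probability at least $(1-\zeta)\mu(1-c_t)$, and (1) holds with $c_t'=\min\{1,c_t+\zeta\}$. Over this phase,
$$\frac1T\sum_tc_t'\le\frac\alpha{1-\zeta}+\zeta\le\alpha' .$$
Theorem 5.1 now yields the true leaf except with probability $\delta/4$. We return the classifier at that leaf.

**Label count.** Each step requests a label with conditional probability at most $\mu$. By the Chernoff bound, more than $2N$ labels are requested with probability at most $e^{-N/3}\le\delta/4$. We stop before exceeding this number. The four failure probabilities sum to at most $\delta$. ∎

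## D Analysis for Short Streams

### D.1 The class and proof of Theorem 6.1(a)

Put $M=K^8$, $L=\lceil100\ln k\rceil$ and $\varepsilon=1/(2M)$. Write $[M]=\{0,\dots,M-1\}$.

**The marginal.** Take a tree of depth $k$. The edges out of each internal node are indexed by all lists of $L$ pairs $(i,y)\in[M]\times\{0,1\}$ with distinct first entries. Let $Z$ be the number of nodes.

The example space consists of a main region $X_0=[M]$ and a region $X_u=\{u\}\times[M]$ for each node $u$. The region $X_0$ has mass $1-\varepsilon$, each $X_u$ has mass $\omega=\varepsilon/Z$, and $\nu$ is uniform within each region. Set $n_0=k^3/\omega$.

**The class.** A hypothesis is specified by a secret $\sigma\in[M]$ and arbitrary labels on the regions of internal nodes. An edge out of $u$ is *sound* if at least $3L/4$ of its pairs agree with the labels on $X_u$. A leaf is sound if all edges above it are sound. The remaining labels are as follows.

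- On $X_0$, the hypothesis is the indicator of $\sigma$.
- At a sound leaf, point $i$ is labeled by bit number $i\bmod8g$ of $\sigma$.
- At any other leaf, all labels are zero.

A hypothesis with the correct secret has error at most $\varepsilon$. Conversely, a classifier with error at most $\varepsilon$ must be correct on all of $X_0$, since each point there has mass greater than $\varepsilon$.

For Remark 6.1, note that every point has mass at least $\omega/M$ and that $\log n_0$ is polynomial in $k$.

**The learner.** Start at the root. At an internal node $u$, request the next $L$ distinct examples of $X_u$, and follow the edge given by the resulting list. At the leaf, request $L$ labels for each of the $8g$ bits and take majorities. This uses $(k+8g)L\le2kL$ labels.

Each requested label is wrong with conditional probability at most $1/8$. By the Azuma–Hoeffding inequality, a group of $L$ labels has more than $L/4$ errors with probability at most $e^{-L/32}\le k^{-3}$.

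Since $128g^2\le k$, the expected total waiting time is at most
$$kL\cdot\frac2\omega+8gL\cdot\frac{16g}\omega\le\frac{3kL}\omega .$$
By Markov's inequality and a union bound, the failure probability is at most $(3L+2)/k^2\le1/k$. ∎

### D.2 Proof of Theorem 6.1(b)

Fix a learner with $n\le Kn_0$ examples, so that $n\omega\le K^4$. Draw the secret and the internal labels independently and uniformly.

**The bursts.** Put
$$\ell=\frac1{2K^3\omega},\qquad J=7g+1,\qquad \beta=\frac\alpha{10J}.$$
Then $n\le2^J\ell$. For $1\le j\le J$ and $i\ge0$, mark the interval
$$I_{j,i}=\big[1+i2^j\ell,\ 1+(i+2)2^j\ell\big)$$
independently with probability $\beta$. Let $B$ be the union of the marked intervals.

At times in $B$, the adversary sets $\eta_t=1/2$ on all internal regions, at cost $1/2$. It changes nothing else. Each time lies in at most $2J$ intervals, so $\mathbb EC_{\rm total}\le J\beta n=\alpha n/10$. Hence $C_{\rm total}\le\alpha n$ with probability at least $9/10$.

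**An ideal run.** Let $\xi_t$ be independent fair bits, which supply the corrupted labels in the real run. Define an ideal run with the same stream and learner coins as follows.

- A request in $X_0$ or in a leaf region receives 0.
- A request in an internal region receives the true label if $t\notin B$ and the point has not been requested before. We then say that this label is *revealed*.
- Any other request receives $\xi_t$.

The *view* consists of the whole stream, the learner's coins and the answers in the ideal run. Each internal answer is a fresh fair bit, whatever $B$ and $\sigma$ are. So the view is independent of $(B,\sigma)$. Given the view and $B$, the unrevealed internal labels are independent fair bits.

The two runs coincide unless the ideal run requests an internal point twice, requests $\sigma\in X_0$, or requests a point at a sound leaf. Also, the ideal run requests $\sigma$ or outputs a classifier correct on $X_0$ with probability at most $(K+1)/M\le1/K$.

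**Two unlikely events.** In the ideal run, say that a node $u$ is *born* at the first time $t_u$ at which a label is requested in its region or in a descendant's region. At most $K(k+1)$ nodes are born.

An internal point is *named* when it is requested. The points of $X_u$ listed on an edge $(u,v)$ are also named at time $t_v$. At most $K(1+kL)\le K^3$ points are named.

Let $E_1$ be the event that some point arrives strictly after being named. Let $E_2$ be the event that, for some born node $u$, an example of $X_u$ arrives during $(t_u,t_u+\ell]$. Each arrival is independent of the past, so
$$\mathbb P(E_1)\le K^3\,\frac{n\omega}M\le\frac1K,\qquad \mathbb P(E_2)\le K(k+1)\ell\omega\le\frac1K .$$
Both events are determined by the view. Outside $E_1$, no internal point is requested twice.

**Requested leaves are rarely sound.** Fix a view outside $E_1\cup E_2$, and a leaf in whose region a label is requested. Each edge $(u,v)$ above this leaf has a *gap* $[t_u,t_v)$, possibly empty. The $k$ gaps are disjoint. Since $E_1$ fails, the points listed on an edge can be requested only during its gap.

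Call an edge *blind* if its gap has length at most $\ell$ or is contained in $B$. In the first case at most one listed label is revealed, because $E_2$ fails. In the second case none is revealed.

A blind edge thus lists at least $L-1$ unrevealed labels. For it to be sound, at least $3L/4-1>(L-1)/2$ of any fixed $L-1$ of them must agree with the list. This has probability at most $1/2$. Different edges on the path use different regions, so
$$\mathbb P(\text{the leaf is sound}\mid\text{view},B)\le2^{-\#\text{blind edges}}. \tag{4}$$

Suppose $a$ gaps have length at most $\ell$. Each other gap has length in $(2^{j-1}\ell,2^j\ell]$ for some $1\le j\le J$, and lies in some interval $I_{j,i}$. Assign it to such an interval. The gaps are disjoint, so each interval is assigned at most three of them.

At least $(k-a)/3$ distinct intervals are therefore assigned a gap. They are marked independently of each other and of the view. Averaging (4) over $B$ gives
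$$\mathbb P(\text{the leaf is sound}\mid\text{view})\le2^{-a}(1-\beta/2)^{(k-a)/3}\le e^{-\beta k/6}\le K^{-2}.$$
For the last step, $J\le8g$ and $\alpha k\ge900g^2$ give $\beta k/6\ge900g/480>2g\ln2$. Labels are requested at no more than $K$ leaves, so one of these leaves is sound with probability at most $1/K$.

**Conclusion.** Adding the four bounds, the real run succeeds with probability at most $4/K$. Conditionally on $C_{\rm total}\le\alpha n$, it succeeds with probability at most $5/K$. Some fixed target and fixed set $B$ satisfying this budget do no better. This set $B$ defines the required oblivious adversary. ∎

### D.3 Proof of the converse in Remark 6.2

Take a streaming learner with $n_0$ examples and $m$ labels, and fix its coins. Let $p_i$ be the mass of the set on which it would request the label of its $i$-th example. While it waits for that example, pass it the current stream element with probability $\min\{1,m/(n_0p_i)\}$, independently of the element. If $p_i=0$, always pass it. The examples passed on are i.i.d. from $\nu$.

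Without corruptions, the expected number of steps is at most
$$\sum_{i\le n_0}\Big(1+\frac{n_0}{m}\,\mathbb Ep_i\Big)\le2n_0 ,$$
because $\sum_i\mathbb Ep_i$ is the expected number of labels. So $n=\lceil2n_0/\delta\rceil\le3n_0/\delta$ steps suffice, except with probability $\delta$.

At each step a label is requested with conditional probability at most $m/n_0$. The probability of ever receiving a false label is therefore at most $\alpha nm/n_0$. This is at most $\delta$ when $\alpha\le\delta^2/(3m)$. ∎
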